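# Absolute value equations with Kronecker sum structure: Unique solvability is coNEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study absolute value equations $\mathcal Ax-|x|=b$ in which $\mathcal A$ is the Kronecker sum of $d$ positive definite, not necessarily symmetric, matrices. When $d$ is part of the input, we prove that deciding unique solvability for all $b$ from the factors is coNEXP-complete. This holds even for normal factors of order at most 64 and instances separated from the solvability threshold by a small absolute constant. With one larger factor and an inverse polynomial separation, it holds for nearly symmetric factors with polynomially bounded numerators and denominators. It follows, without any unproved hypothesis, that no necessary and sufficient condition valid for all $d$ can be verified in polynomial time. Nor can the problem be decided in time $N^{1-\varepsilon}$ times a polynomial in the input length, where $N$ is the number of unknowns. Recognizing P-matrices among Kronecker sums is also shown to be coNEXP-complete.

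*Keywords:* absolute value equation; unique solvability; Kronecker sum; P-matrix; computational complexity

*MSC 2020:* 15A69, 68Q17, 90C33

## 1. Introduction

The subject of this paper is the absolute value equation (AVE)

$$\mathcal Ax-|x|=b,\qquad \mathcal A=A_1\oplus\dots\oplus A_d:=\sum_{k=1}^d I\otimes\dots\otimes A_k\otimes\dots\otimes I, \tag{1.1}$$

with factors $A_k\in\mathbb R^{n_k\times n_k}$ and $N=n_1\cdots n_d$ unknowns. We call (1.1) *uniquely solvable* if it has exactly one solution for every $b\in\mathbb R^N$. Define the *solvability radius*

$$r(\mathcal A)=\min\{t\ge0:\ |\mathcal Ax|\le t|x|\text{ for some real }x\neq0\}.$$

Unique solvability is equivalent to $r(\mathcal A)>1$; see Wu and Li [22] and [14], Theorem 1 and Corollary 1. Since $r(\mathcal A)\ge\sigma_{\min}(\mathcal A)$, this contains the sufficient condition $\|\mathcal A^{-1}\|<1$ of Mangasarian and Meyer [15]. For an explicitly given matrix, the exact condition is coNP-hard to check, by Coxson's theorem on P-matrices; see [7] and [11], Corollary 3.

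The order $N$ is huge even when the factors are small, so one wants conditions that involve only the factors. Mollahasani and Beik [16] gave two such sufficient conditions for three positive definite factors. Hashemi [9] and Wang and Li [21] did the same for the equation $AXB+C|X|D=E$. Kumar et al. [14], Subsection 4.2, sought exact conditions for matrix equations that avoid the Kronecker product, but their general characterizations still quantify over all the unknowns.

For Kronecker sums there is reason to hope for more. The eigenvalues of $\mathcal A$ are sums of eigenvalues of the factors. For symmetric positive definite factors this gives $r(\mathcal A)=\sum_k\lambda_{\min}(A_k)$, so $d$ small eigenvalue problems settle the question.

We show that no cheap exact condition survives the loss of symmetry. Let UNIQUE be the problem of deciding whether (1.1) is uniquely solvable, given $d$ and rational factors $A_1,\dots,A_d$ of total bit length $L$. Our results are as follows.

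* UNIQUE is coNEXP-complete. For an absolute constant $\gamma>0$, it is coNEXP-hard to distinguish $r(\mathcal A)\ge1+\gamma$ from $r(\mathcal A)\le1-\gamma$, even for normal positive definite factors of order at most 64 (Theorem 4.2). Hence every sufficient condition verifiable in polynomial time misses infinitely many equations with $r(\mathcal A)\ge1+\gamma$.
* With one larger factor and an inverse polynomial gap, hardness persists when the symmetric parts are strongly dominant and all numerators and denominators are polynomially bounded (Theorem 4.4).
* No deterministic algorithm decides UNIQUE in time $N^{1-\varepsilon}L^{O(1)}$, for any $\varepsilon>0$ (Corollary 4.5).
* Recognizing P-matrices among Kronecker sums of positive semidefinite matrices of bounded order is coNEXP-complete (Theorem 4.7).

These statements are unconditional, and they require $d$ to be unbounded. For $d=3$ we obtain only a conditional lower bound. To our knowledge, nothing beyond coNP-hardness was known for UNIQUE.

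NP-complete problems often become NEXP-complete when the input is described by a circuit [17]. Likewise, restricting the phases of an exponentially long vector gives quantum verifiers the power of NEXP [13], [2]. Those results use general circuits, whereas each term of a Kronecker sum acts on one mode and ignores the others. We couple the modes through a multiple eigenvalue of $\mathcal A$. For our matrices, $r(\mathcal A)$ is governed by whether the corresponding eigenspace contains a nonzero vector each of whose entries is real or purely imaginary. This question turns out to encode arbitrary exponentially long proofs.

Section 2 relates the solvability radius to quadratic relations between eigenvectors. Section 3 prepares a hard Boolean problem. The main theorems are proved in Section 4, and Section 5 lists some open questions.

**Notations.** Absolute values and inequalities between vectors are entrywise, and $\|\cdot\|$ is the 2-norm. A real matrix is positive (semi)definite if its symmetric part is. We write $\mathrm i$ for the imaginary unit and $(x;y)$ for stacked vectors. For $s\in\{0,1\}^n$, the point $s^{(k)}$ is $s$ with its $k$th bit flipped. Algorithms are multitape Turing machines, and hardness refers to polynomial-time many-one reductions. NEXP is nondeterministic time $2^{\mathrm{poly}}$, and coNEXP consists of the complements of its languages. By padding, the class $\mathrm{NTIME}(2^\ell)$, where $\ell$ is the word length, contains a NEXP-complete language. See [1] for these notions and for the time hierarchy theorems.

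## 2. Solvability of AVEs with normal factors

In this section we convert the following kind of system into an AVE of the form (1.1).

**Definition 2.1.** An *eigenvector system* consists of

* rational symmetric matrices $G_2,\dots,G_d$, $d\ge2$, with nonnegative integer eigenvalues;
* nonnegative integers $\lambda_1,\dots,\lambda_m$;
* *relations* $(p_j^\top g)(q_j^\top g)=0$, where $p_j,q_j\in\{-3,\dots,3\}^m$ and $j=1,\dots,J$.

Let $\mathcal G=G_2\oplus\dots\oplus G_d$, with index set $\Omega$. An *assignment* is a tuple $g=(g_1,\dots,g_m)$ of vectors in $\mathbb C^\Omega$ with $\mathcal Gg_a=\lambda_ag_a$. Its residual at $\omega\in\Omega$ is

$$\operatorname{res}(\omega)=\sum_{j=1}^J|p_j^\top g(\omega)|\,|q_j^\top g(\omega)|.$$

The system is *feasible* if some nonzero real assignment has zero residual everywhere. It is *$\delta$-infeasible* if every complex assignment satisfies $\sum_\omega\operatorname{res}(\omega)\ge\delta\sum_a\|g_a\|^2$.

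Given such a system, form the $4J$ rows $(p_j+\mathrm i^tq_j)^\top$, $t=0,1,2,3$. Their Gram matrix is the real integer matrix $4\sum_j(p_jp_j^\top+q_jq_j^\top)$. Append rows $(e_a\pm e_{a'})^\top$ to cancel its off-diagonal entries, and then rows $e_a^\top$ to equalize its diagonal. We obtain a matrix $U$, with columns $u_1,\dots,u_m$, such that

$$U^*U=\kappa I. \tag{2.1}$$

The positive integer $\kappa$ and the number of rows are polynomial in $m+J$. Any other real integer rows that achieve (2.1) may be appended instead.

Set $K=1+\max_a\lambda_a+\max_k\operatorname{tr}G_k$ and $\theta_a=4((d-1)K-\lambda_a)$. Define the Hermitian matrices

$$T_1=2I-\kappa^{-1}U\operatorname{diag}(1+\theta_a)U^*,\qquad T_k=4(KI-G_k)\quad(k\ge2).$$

Thus $T_1u_a=(1-\theta_a)u_a$, and $T_1=2I$ on the orthogonal complement of the $u_a$. Finally, let

$$S_k=\begin{bmatrix}-\operatorname{Im}T_k&-\operatorname{Re}T_k\\ \operatorname{Re}T_k&-\operatorname{Im}T_k\end{bmatrix},\qquad \mathcal S'=S_2\oplus\dots\oplus S_d,\qquad \mathcal S=S_1\oplus\mathcal S'.$$

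The matrices $S_k$ are rational, skew-symmetric and computable in polynomial time, and $\|S_k\|\le4dK$. Below, tensor products are written up to a fixed reordering of the entries.

**Lemma 2.2.** (a) *The solutions of $\mathcal S'z=\mathrm i\theta_az$ are the vectors $(1;-\mathrm i)^{\otimes(d-1)}\otimes v$ with $\mathcal Gv=\lambda_av$.*

(b) *Every eigenvalue of $\mathcal S$ is a nonzero integer multiple of $\mathrm i$. The solutions of $\mathcal Sw=\mathrm iw$ are the vectors*

$$w=(1;-\mathrm i)^{\otimes d}\otimes\sum_{a}u_a\otimes g_a, \tag{2.2}$$

*where $g$ is an assignment.*

Proof. If $T_kv=\theta v$, then $(v;-\mathrm iv)$ and its conjugate are eigenvectors of $S_k$ for $\mathrm i\theta$ and $-\mathrm i\theta$. In this way an orthogonal eigenbasis of $T_k$ gives one of $S_k$. The eigenvalues of $\mathcal S'$ are therefore $4\mathrm i\sum_{k\ge2}\pm(K-\mu_k)$, where $\mu_k\in[0,K)$ is an eigenvalue of $G_k$. If a minus sign occurs, the sum is at most $(d-2)K<(d-1)K-\lambda_a$. So the value $\mathrm i\theta_a$ arises exactly when all signs are positive and $\sum_k\mu_k=\lambda_a$. This proves (a).

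The eigenvalues of $-\mathrm iS_1$ are among $\pm2$ and $\pm(1-\theta_a)$. None is divisible by 4, and only the numbers $1-\theta_a$ are congruent to 1 modulo 4. All eigenvalues of $-\mathrm i\mathcal S'$ are divisible by 4, so (b) follows from (a). $\square$

**Proposition 2.3.** *Let $0<\delta\le1$, and let $c\ge2\kappa/\delta$ be an integer. Put $c'=c+1/(2c)$, $\gamma=1/(18c^4)$ and*

$$A_k=\frac1{c'}\Big(\frac cdI+S_k\Big),\qquad k=1,\dots,d. \tag{2.3}$$

*If the system is feasible, then $r(\mathcal A)\le1-\gamma$. If it is $\delta$-infeasible, then $r(\mathcal A)\ge1+\gamma$.*

Proof. We have $c'\mathcal A=cI+\mathcal S$. The entries of the vector (2.2) are the entries of the vectors $Ug(\omega)$, each repeated $2^d$ times and multiplied by powers of $\mathrm i$.

Suppose first that $g\ne0$ is real with zero residual. Then each entry of $w$ is real or purely imaginary. Write $c+\mathrm i=\sqrt{c^2+1}\,e^{2\mathrm i\varphi}$ with $0<\varphi<\pi/4$, and set $x=\operatorname{Re}(e^{-\mathrm i\varphi}w)\ne0$. Then

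$$|(cI+\mathcal S)x|=\sqrt{c^2+1}\,|\operatorname{Re}(e^{\mathrm i\varphi}w)|=\sqrt{c^2+1}\,|x|.$$

Hence $r(cI+\mathcal S)^2\le c^2+1$.

Suppose next that the system is $\delta$-infeasible. For complex $P,Q$, the identities $(P+Q)^2-(P-Q)^2=4PQ$ and $(P+\mathrm iQ)^2-(P-\mathrm iQ)^2=4\mathrm iPQ$ give

$$4|PQ|\le\sum_{t=0}^3|\operatorname{Im}((P+\mathrm i^tQ)^2)|.$$

Since $\|w\|^2=2^d\kappa\sum_a\|g_a\|^2$, every solution of $\mathcal Sw=\mathrm iw$ satisfies

$$\sum_i|\operatorname{Im}(w_i^2)|\ge\frac{4\delta}{\kappa}\|w\|^2\ge\frac8c\|w\|^2. \tag{2.4}$$

We claim that $r(cI+\mathcal S)^2>c^2+1+c^{-2}$. Otherwise there is a real unit vector $x$ such that $y=\mathcal Sx$ satisfies

$$2cx_iy_i+y_i^2\le(1+c^{-2})x_i^2\quad\text{for all }i.$$

As $x^\top y=0$, summation gives $\|y\|^2\le1+c^{-2}$. Also $x_iy_i\le x_i^2/c$ and these products sum to zero, so $\sum_i|x_iy_i|\le2/c$.

Write $x=x'+x''$, where $x'$ is the orthogonal projection of $x$ onto $\ker(\mathcal S^2+I)$, and put $y'=\mathcal Sx'$, $y''=\mathcal Sx''$. Then $y'\perp y''$ and $\|y'\|=\|x'\|$, so $\|y''\|^2-\|x''\|^2\le c^{-2}$. Lemma 2.2 gives $\|y''\|\ge2\|x''\|$. Hence $\|x''\|\le1/(\sqrt3c)$ and $\|y''\|\le2/(\sqrt3c)$. From $x_i'y_i'=x_iy_i-x_i''y_i-x_i'y_i''$ we obtain

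$$\sum_i|x_i'y_i'|\le\frac1c\Big(2+\frac{\sqrt2}{\sqrt3}+\frac2{\sqrt3}\Big)<\frac4c.$$

The vector $w=x'-\mathrm iy'$ satisfies $\mathcal Sw=\mathrm iw$, $\|w\|^2=2\|x'\|^2>1$ and $\sum_i|\operatorname{Im}(w_i^2)|<8/c$. This contradicts (2.4) and proves the claim.

Finally, $c'^2=c^2+1+1/(4c^2)$. With $\gamma'=(2c^2+1)^{-2}\ge2\gamma$, the two cases give $r(\mathcal A)^2\le1-\gamma'$ and $r(\mathcal A)^2>1+3\gamma'$, respectively. Both assertions follow. $\square$

## 3. An auxiliary Boolean problem

Eigenspaces of a Kronecker sum can express that a function does not depend on certain coordinates. We therefore use a version of the dependency quantified formulas of [18], with a gap between positive and negative instances.

**Definition 3.1.** A *cube formula* consists of a Boolean circuit $C\colon\{0,1\}^n\times\{0,1\}^h\to\{0,1\}$ and sets $D_1,\dots,D_h\subseteq\{1,\dots,n\}$. For $F\colon\{0,1\}^n\to\{0,1\}^h$, a point $s$ is *correct* if

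$$C(s,F(s))=1\quad\text{and}\quad F_j(s)=F_j(s^{(k)})\ \text{ for all }j\text{ and all }k\in D_j.$$

The formula is *satisfiable* if some $F$ makes all points correct. It is *$\epsilon$-unsatisfiable* if every $F$ leaves at least a fraction $\epsilon$ of the points incorrect.

We need two known results.

**Theorem 3.2** ([4]; see also [5]). *Every language in $\mathrm{NTIME}(2^\ell)$ has a polynomial-time verifier of the following kind. From the input word and $\ell+O(\log\ell)$ random bits it computes a list of addresses in a proof string. It reads the bits at these addresses and accepts or rejects. A word in the language has a proof that is always accepted. For any other word, every proof is accepted with probability at most $1/2$.*

**Lemma 3.3** (Beneš [3]). *Let $(k_1,\dots,k_{2n-1})=(1,2,\dots,n,\dots,2,1)$. Every permutation of $\{0,1\}^n$ equals $\pi_{2n-1}\circ\dots\circ\pi_1$, where $\pi_t$ adds to the coordinate $s_{k_t}$, modulo 2, a bit $\sigma_t(s)$ that does not depend on $s_{k_t}$.*

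The next proof combines the routing technique used for probabilistically checkable proofs [19] with the binary search test of Ergün et al. [8].

**Proposition 3.4.** *Fix $\mathcal L\in\mathrm{NTIME}(2^\ell)$ and an integer $\nu\ge1$. From a word of length $\ell$ one can compute in polynomial time a cube formula with $\ell\le n\le\ell+O(\log\ell)$ and $\nu\mid n$, together with a number $\epsilon\in(0,1]$ such that $1/\epsilon\le\mathrm{poly}(\ell)$. The formula is satisfiable if the word is in $\mathcal L$, and $\epsilon$-unsatisfiable otherwise.*

Proof. By repeating queries, assume that the verifier of Theorem 3.2 makes $q$ queries, where $q$ is a power of two. A point $s=(\varrho,i)\in\{0,1\}^n$ consists of a random string and the number of a query. Let $\operatorname{ad}(s)$ be the address of that query. Unused random bits ensure $n\ge\ell$ and $\nu\mid n$.

A *packet* is a pair (address, bit). Write $P\preceq P'$ if $P=P'$ or $P$ has the smaller address. This is a partial order, and comparable packets with equal addresses carry equal bits. The components of $F$ encode the following data, and the sets $D_j$ express the stated independence requirements:

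* answers $a\in\{0,1\}^q$, independent of $i$;
* packets $P_0,\dots,P_{2n-1}$;
* for $1\le t\le2n-1$, a bit $\sigma_t$ and packets $Q_t^0,Q_t^1$, independent of $s_{k_t}$;
* for $1\le k\le n$, a packet $M_k$, independent of $s_k,\dots,s_n$.

The circuit checks that the verifier accepts the answers $a$ on the random string $\varrho$, that $P_0=(\operatorname{ad}(s),a_i)$, and that for all $t$ and $k$

$$P_{t-1}=Q_t^{\,s_{k_t}},\qquad P_t=Q_t^{\,s_{k_t}+\sigma_t}\quad\text{(superscripts modulo 2)}, \tag{3.1}$$

$$P_{2n-1}\preceq M_k\ \text{ if }s_k=0,\qquad M_k\preceq P_{2n-1}\ \text{ if }s_k=1. \tag{3.2}$$

If the word is in $\mathcal L$, take $a$ and $P_0$ from a valid proof. All packets $P_0(s)$ are then comparable. By Lemma 3.3 we can choose the $\pi_t$ so that, with $P_t=P_{t-1}\circ\pi_t$, the function $P_{2n-1}$ is nondecreasing in the lexicographic order. Let $Q_t^0,Q_t^1$ be the values of $P_{t-1}$ with $s_{k_t}$ set to 0 and to 1. Let $M_k(s)=P_{2n-1}(s_1,\dots,s_{k-1},1,0,\dots,0)$. Then all points are correct.

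Now let the word be outside $\mathcal L$, and let $F$ have a fraction $\epsilon_0$ of incorrect points. Starting from a uniform point, resample the bits in $D_j$ one at a time. Every intermediate point is uniform, so $F_j$ changes with probability at most $n\epsilon_0$. Freezing these bits at suitable values therefore alters $F_j$ on a fraction at most $n\epsilon_0$ of the cube. Do this for every $j$. Now all independence requirements hold exactly, and $C$ fails on a set $X$ of density at most $(hn+1)\epsilon_0$.

The bits $\sigma_t$ now define permutations $\pi_t$. Call $s$ *good* if the $2n$ points $s,\ \pi_1s,\ \pi_2\pi_1s,\dots$ avoid $X$. All but a fraction $2n(hn+1)\epsilon_0$ of the points are good. By (3.1), a good point $s$ satisfies $P_0(s)=P_{2n-1}(\pi_{2n-1}\cdots\pi_1s)$.

Two points outside $X$ that first differ in bit $k$ have the same $M_k$, so their packets $P_{2n-1}$ are comparable by (3.2). Thus the packets $P_0(s)$ of all good points agree with a single proof string. The verifier accepts this string whenever all $q$ points $(\varrho,i)$ are good. Hence $2nq(hn+1)\epsilon_0\ge1/2$, and we may take $\epsilon=1/(4nq(hn+1))$. $\square$

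## 4. Complexity of unique solvability

Throughout this section circuits consist of NAND gates. For bits $z,z',z''$ we have

$$z=\mathrm{NAND}(z',z'')\iff z'+z''+2z\in\{2,3\}. \tag{4.1}$$

### 4.1. Factors of bounded order

In a two-player game, a referee draws a pair of questions, and each player answers without seeing the other's question. The *value* is the largest probability of satisfying the referee's predicate. Randomized strategies do not increase it. We use Raz's parallel repetition theorem [20] in the following form.

**Lemma 4.1** ([12], Theorem 4). *If a game has value $v$ and both answers have $h$ bits, then $R$ independent copies played in parallel can all be won with probability at most $(1-(1-v)^3/6000)^{R/(2h)}$.*

**Theorem 4.2.** *UNIQUE is coNEXP-complete. Moreover, there is an absolute constant $\gamma>0$ such that it is coNEXP-hard to distinguish $r(\mathcal A)\ge1+\gamma$ from $r(\mathcal A)\le1-\gamma$, even when every factor has order at most 64 and is a positive multiple of $I$ plus a skew-symmetric matrix.*

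Proof. Unique solvability fails exactly when, for some diagonal sign matrix $\Sigma$, the linear system $-\Sigma x\le\mathcal Ax\le\Sigma x$, $\sum_i(\Sigma x)_i=1$ has a solution. Since $N\le2^L$, UNIQUE belongs to coNEXP. For hardness, start from the formula that Proposition 3.4 gives for a NEXP-complete language.

*Step 1: a game with a product distribution.* Bob receives a uniform $s\in\{0,1\}^n$. Alice receives $s$ with each bit erased independently with probability $p=1/(n^2+1)$. Both answer with $h$ bits. They win if Bob's answer $f$ satisfies $C(s,f)=1$ and the answers agree in every position $j$ for which all erased positions lie in $D_j$.

If $F$ satisfies the formula, the players always win by evaluating $F$, with Alice replacing erased bits by zeros.

Let the formula be $\epsilon$-unsatisfiable, and let $F$ be Bob's strategy. For each incorrect $s$ there is a $k$ such that the players lose at $s$ or at $s^{(k)}$ when exactly bit $k$ is erased. Each such losing outcome arises from at most two incorrect points and has probability $2^{-n}p(1-p)^{n-1}\ge2^{-n}p/2$. So the value is at most $1-\epsilon p/4$.

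By Lemma 4.1, polynomially many repetitions give a game of value 1 in the first case and at most $1/2$ in the second. Its questions are determined by independent variables $\eta_k\in\{0,1\}^2$, each recording one bit and whether it is erased. Each player sees a fixed function of each $\eta_k$.

*Step 2: one equation.* Let $\zeta^1,\zeta^2$ be the answers of Alice and Bob in the repeated game, and take a polynomial-size circuit for its predicate. By (4.1), each gate is described by a linear equation with one slack bit. One more equation says that the output is 1. Collect the gate values and slack bits in a string $\zeta^3$.

The two sides of each equation differ by at most 3. Multiplying the equations by distinct powers of 4 and adding them therefore gives a single equivalent equation. Give the variables $\eta_k$ and the bits $\zeta_k$ of $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ distinct indices $k=2,\dots,d$, called *question sites* and *answer sites*. After adding constants to both sides, the equation reads

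$$\sum_{\text{question sites}}\phi_k(\eta_k)+\sum_{\text{answer sites}}\phi_k(\zeta_k)=\Lambda, \tag{4.2}$$

where $\Lambda$ and all values of the $\phi_k$ are nonnegative integers. The players win exactly when (4.2) holds for some $\zeta^3$.

*Step 3: the eigenvector system.* Attach to site $k$ a probability space with four independent coordinates. The first is $\eta_k$ at a question site and a uniform sign $y_k$ at an answer site. The others are uniform signs $\tau_{k1},\tau_{k2},\tau_{k3}$. The space has 32 or 16 points. Put $\tau_{k0}=1$ and $\tau_{k4}=\tau_{k1}\tau_{k2}\tau_{k3}$.

Define spaces $V_{ka}$ of functions of the first coordinate, and an orthogonal basis $(v_{k\xi})_\xi$ of all such functions. In both cases below, $V_{k0}$ consists of the constants.

* At a question site, $V_{k1}$ and $V_{k2}$ consist of the functions of what Alice and Bob, respectively, see of $\eta_k$, and $V_{k3}$ consists of all functions. The function $v_{k\xi}$ is the indicator of $\eta_k=\xi$.
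* At an answer site belonging to $\zeta^a$, the space $V_{ka}$ consists of all functions, and the other two of $V_{k1},V_{k2},V_{k3}$ consist of the constants. Here $v_{k\xi}=y_k^{\xi}$ for $\xi\in\{0,1\}$.

Choose an integer $B$ larger than $d$, $\Lambda$ and $\sum_k\max\phi_k$. Let $G_k$ be the self-adjoint operator with eigenvalue

$$B^{a+1}\ \text{ on }\tau_{ka}V_{ka}\quad(a=0,1,2,3),\qquad B^5+\phi_k(\xi)\ \text{ on }\tau_{k4}v_{k\xi},$$

and $B^6$ on the orthogonal complement of these mutually orthogonal spaces. Multiplying function values by the square roots of the probabilities turns $G_k$ into a symmetric matrix. It is rational, because the ratios of these square roots are $1$, $n$ or $1/n$. Under this identification the sums in Definition 2.1 become expectations.

Take five unknowns $g_0,\dots,g_4$, with $\lambda_a=(d-1)B^{a+1}$ for $a\le3$ and $\lambda_4=(d-1)B^5+\Lambda$. Put $\Theta_a=\prod_k\tau_{ka}$ and $y^\zeta=\prod_ky_k^{\zeta_k}$. Comparing digits in base $B$ shows that the assignments are exactly the tuples $g_a=\Theta_aX_a$ in which

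* $X_0$ is constant;
* $X_1$ depends only on Alice's question and the signs $y_k$ belonging to $\zeta^1$;
* $X_2$ depends only on Bob's question and the signs belonging to $\zeta^2$;
* $X_3$ depends only on $\eta$ and the signs belonging to $\zeta^3$;
* $X_4$ depends only on $(\eta,y)$, and for each $\eta$ it is a combination of the monomials $y^\zeta$ for which $(\eta,\zeta)$ satisfies (4.2).

Impose the six relations

$$(g_a-g_0)(g_a+g_0)=0\quad(a=1,\dots,4),\qquad(g_1-g_2)(g_3+g_4)=0,\qquad(g_1+g_2)(g_3-g_4)=0. \tag{4.3}$$

For $g_0=1$ they say that $g_1,\dots,g_4$ are signs and $g_4=g_1g_2g_3$.

*Step 4: analysis.* If the game has value 1, take a winning strategy and a matching $\zeta^3$ for every $\eta$. Let $X_0=1$, let $X_1,X_2,X_3$ be the monomials of $\zeta^1,\zeta^2,\zeta^3$, and let $X_4=X_1X_2X_3$. As $\Theta_4=\Theta_1\Theta_2\Theta_3$, the system is feasible.

Suppose that the value is at most $1/2$, and consider a complex assignment with $g_0=1$. Let $\tilde X_a=1$ where $\operatorname{Re}X_a\ge0$, and $\tilde X_a=-1$ elsewhere. Then

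$$|X_a-\tilde X_a|^2\le|X_a^2-1|\le\operatorname{res}.$$

Put $Y=\tilde X_1\tilde X_2\tilde X_3$. Wherever $\operatorname{res}<1/4$ we have $\tilde X_4=Y$, since otherwise both factors in one of the last two relations of (4.3) would exceed 1 in modulus. Therefore $|\tilde X_4-Y|\le4\sqrt{\operatorname{res}}$ everywhere, and

$$|X_4-Y|^2\le25\operatorname{res}. \tag{4.4}$$

We now use Fourier decoding, as in Håstad [10]. Fix $\eta$. For $a=1,2,3$, the squared coefficients of $\tilde X_a$ in the monomial basis form a probability distribution on the strings $\zeta^a$. The first two distributions depend only on the respective player's question, so they define strategies. The three functions involve disjoint sets of signs, so the squared coefficients of $Y$ form the product distribution.

The coefficients of $X_4$ vanish at every $\zeta$ violating (4.2). By Parseval's identity and (4.4), the players lose with probability at most $25\,\mathbb E\operatorname{res}$. Thus $\mathbb E\operatorname{res}\ge1/50$.

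By homogeneity, every assignment satisfies $|g_0|^2\le50\,\mathbb E\operatorname{res}$. The first four relations then give

$$\sum_a\mathbb E|g_a|^2\le5|g_0|^2+\mathbb E\operatorname{res}\le251\,\mathbb E\operatorname{res}.$$

So the system is $2^{-8}$-infeasible.

The 24 rows arising from (4.3) have Gram matrix $\operatorname{diag}(32,16,16,16,16)$. Appending $4e_1^\top,\dots,4e_4^\top$ gives (2.1) with $\kappa=32$. Hence $S_1$ has order 56, and the other $S_k$ have order 32 or 64. Proposition 2.3 with $c=2^{14}$ completes the proof, with $\gamma=2^{-61}$. $\square$

Call a condition on the factors *verifiable* if the instances satisfying it form a language in NP. This includes every polynomial-time test. It also includes every condition asserting the existence of polynomial-size auxiliary data, such as scalings or splittings, that pass such a test.

**Corollary 4.3.** *Among the instances described in Theorem 4.2, every verifiable sufficient condition for unique solvability misses infinitely many with $r(\mathcal A)\ge1+\gamma$. Every verifiable sufficient condition for its failure misses infinitely many with $r(\mathcal A)\le1-\gamma$.*

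Proof. Finitely many exceptions can be stored in a table. So if the second statement failed, we would have $\mathrm{NEXP}=\mathrm{NP}$. If the first failed, then $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}$. Since EXP is closed under complements, this again gives $\mathrm{NEXP}=\mathrm{NP}$. The nondeterministic time hierarchy theorem excludes this equality. $\square$

### 4.2. Factors with dominant symmetric parts

The preceding construction uses exponentially large skew-symmetric parts. The case emphasized in [16] is the opposite one, in which the symmetric parts dominate. We show next that neither large entries nor ill-conditioning is needed for hardness.

**Theorem 4.4.** *There is a constant $c_0$ such that it is coNEXP-hard to distinguish $r(\mathcal A)\ge1+d^{-c_0}$ from $r(\mathcal A)\le1-d^{-c_0}$ under all of the following restrictions:*

(i) *every $A_k$ has symmetric part $\alpha I$, where $\alpha>0$, and $\|A_k-\alpha I\|\le\alpha/d$;*

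(ii) *$A_2,\dots,A_d$ have order 16, and $A_1$ has order at most $d^{c_0}$;*

(iii) *all numerators and denominators of the entries are at most $d^{c_0}$ in modulus.*

Proof. For later use we allow any language and any fixed $\nu$ in Proposition 3.4. A function of $s$ has *type* $(k,*)$ if it does not depend on $s_k$. It has type $(k,0)$ or $(k,1)$ if it vanishes unless $s_k=0$ or $s_k=1$, respectively. Assign to these $3n$ types $\chi$ distinct integers $\mu_\chi\in[3n,6n)$.

Divide the bits into $d-1=n/\nu$ blocks of $\nu$ bits. Take a Hadamard matrix whose first row is constant and whose order is the power of two $\nu'\in(3\nu,6\nu]$. Within each block, assign distinct nonconstant rows $\tau_\chi$ to its $3\nu$ types.

The symmetric matrix of a block acts on functions on $\{0,1\}^\nu\times\{1,\dots,\nu'\}$. It has eigenvalue 0 on the functions of the bits alone, eigenvalue $\mu_\chi$ on the products of $\tau_\chi$ with functions of type $\chi$, and eigenvalue $6n$ on the orthogonal complement. These matrices are $G_2,\dots,G_d$.

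Two nonzero eigenvalues sum to at least $6n$. Hence $\ker\mathcal G$ consists of all functions of $s$, and $\ker(\mathcal G-\mu_\chi I)$ consists of the products $\tau_\chi f(s)$ with $f$ of type $\chi$.

Introduce an unknown $u$, and an unknown $z$ for each input and each gate of $C$, all with eigenvalue 0. Let $z_{s,k}$ and $z_{F,j}$ be the unknowns of the inputs. Impose $z(u-z)=0$ for every $z$, impose $(u-z)^2=0$ for the output, and impose

$$(z'+z''+2z-2u)(z'+z''+2z-3u)=0$$

for each gate $z$ with inputs $z',z''$. Finally, consider the pairs $(\psi,\chi)$ of a linear form and a type in the list

$$(u,(k,*)),\quad(z_{s,k},(k,1)),\quad(u-z_{s,k},(k,0))\quad(1\le k\le n),\qquad(z_{F,j},(k,*))\quad(k\in D_j). \tag{4.5}$$

For each pair introduce an unknown $y$ with eigenvalue $\mu_\chi$, and impose $(\psi-y)(\psi+y)=0$. Since $\tau_\chi^2=1$, the square $y^2$ is a function of $s$ of type $\chi$. In particular, the residual depends only on $s$.

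If $F$ satisfies the formula, take $u=1$, let each $z$ be the corresponding value in the computation of $C(s,F(s))$, and take $y=\tau_\chi\psi$. Thus the system is feasible.

Let the formula be $\epsilon$-unsatisfiable. Consider a complex assignment with $\mathbb E|u|^2=1$, where $s$ is uniform, and put $\beta=\mathbb E\operatorname{res}$. The first pairs in (4.5) give

$$|u(s)^2-u(s^{(k)})^2|\le\operatorname{res}(s)+\operatorname{res}(s^{(k)}).$$

Resampling one bit at a time, we get $\mathbb E\big||u|^2-1\big|\le n\beta$. Call $s$ *good* if both $\operatorname{res}(s)$ and $\big||u(s)|^2-1\big|$ are at most $10^{-4}$. All but a fraction $10^4(n+1)\beta$ of the points are good.

At a good point, every relation has a factor of modulus less than $|u|/50$. So each $z/u$ is within $1/50$ of a bit $\tilde z$. Dividing the small factor of a gate relation by $u$ and substituting these bits gives an integer of modulus less than $1/10$, hence zero. By (4.1) the bits $\tilde z$ respect all gates. Likewise, the output bit is 1.

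Moreover, $|z|^2$ and $|u-z|^2$ are within $1/10$ of $\tilde z$ and $1-\tilde z$, respectively. The second and third pairs in (4.5) therefore force $\tilde z_{s,k}=s_k$. If $s$ and $s^{(k)}$ are good and $k\in D_j$, the last pairs show that the values of $|z_{F,j}|^2$ at these points differ by at most $2\cdot10^{-4}$. The rounded bits then agree.

Set $F_j=\tilde z_{F,j}$ at good points, and $F_j=0$ elsewhere. A good point with $n$ good neighbours is correct, so

$$\beta\ge\delta_0:=\frac{\epsilon}{10^4(n+1)^2}.$$

By homogeneity, every assignment satisfies $\delta_0\,\mathbb E|u|^2\le\mathbb E\operatorname{res}$. From $|z(u-z)|\le\operatorname{res}$ it follows that $|z|^2$ and $|u-z|^2$ are at most $|u|^2+2\operatorname{res}$. Hence $|y|^2\le|u|^2+3\operatorname{res}$. The system is therefore $\delta$-infeasible with $\delta=\delta_0/(4m)$, where $m$ is the number of unknowns.

Apply Proposition 2.3 with $c=\lceil2\kappa/\delta\rceil+4d^3K$. Then (i) follows from $\|S_k\|\le4dK$. The numbers $\kappa$, $K$, $c$ and the order of $A_1$ are polynomial in $\ell$. The denominators in the $G_k$ are bounded in terms of $\nu$. The factors $A_2,\dots,A_d$ have order $2^{\nu+1}\nu'$, so

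$$N\le\mathrm{poly}(\ell)\,(12\nu\,2^{\nu})^{\ell/\nu}. \tag{4.6}$$

For the theorem, take a NEXP-complete language and $\nu=1$. Then $\nu'=4$ and $d>\ell$, which gives (ii), (iii) and the stated gap. $\square$

**Corollary 4.5.** *Let $0<\varepsilon<1$.*

(a) *No deterministic algorithm decides UNIQUE in time $N^{1-\varepsilon}L^{O(1)}$, even for factors satisfying* (i).

(b) *Suppose that UNIQUE for three positive definite factors of order at most $q$ can be decided in time $2^{q^{3-\varepsilon}}L^{O(1)}$. Then $\mathrm{NTIME}(2^\ell)\subseteq\mathrm{DTIME}(2^{2^{\theta\ell}})$ for some $\theta<1$.*

Proof. Choose $\nu$ with $\log_2(12\nu)/\nu\le\varepsilon/3$. By (4.6), every language in $\mathrm{NTIME}(2^\ell)$ reduces to instances with $L\le\mathrm{poly}(\ell)$ and $N\le2^{(1+\varepsilon/3)\ell}\mathrm{poly}(\ell)$. An algorithm as in (a) would decide all these languages in time $2^{(1-2\varepsilon/3)\ell}\mathrm{poly}(\ell)$. This contradicts the deterministic time hierarchy theorem.

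For (b), split $A_2,\dots,A_d$ as evenly as possible into three consecutive groups, and add $A_1$ to the first. Replace each group by its Kronecker sum, which takes time $2^{O(\ell)}$. This leaves $\mathcal A$ unchanged and gives three positive definite factors with $q\le N^{1/3}\mathrm{poly}(\ell)$. Hence $q^{3-\varepsilon}\le2^{(1-\varepsilon^2/9)\ell}\mathrm{poly}(\ell)$. $\square$

**Remark 4.6.** For three factors, trying all sign patterns takes time $2^{q^3}L^{O(1)}$. By (b), lowering the exponent 3 would give a corresponding improvement over exhaustive search for all of $\mathrm{NTIME}(2^\ell)$. Note also that the difficulty does not lie in computing $\|\mathcal A^{-1}\|$. In both constructions, Lemma 2.2 gives $\|\mathcal A^{-1}\|=c'/\sqrt{c^2+1}$, whether or not the equation is uniquely solvable.

### 4.3. Linear complementarity problems

A linear complementarity problem has a unique solution for every right-hand side exactly when its matrix $\mathcal M$ is a P-matrix, that is, has positive principal minors. This fails exactly when some real $x\ne0$ satisfies $x_i(\mathcal Mx)_i\le0$ for all $i$; see [6], Section 3.3. The usual passage from an AVE to a complementarity problem destroys the Kronecker sum structure, so a separate argument is needed.

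**Theorem 4.7.** *Deciding whether $M_1\oplus\dots\oplus M_d$ is a P-matrix is coNEXP-complete, even for rational positive semidefinite factors whose orders are bounded by an absolute constant.*

Proof. Guessing a nonpositive principal minor shows membership in coNEXP. For hardness, take the system from the proof of Theorem 4.2, and let $M_k=S_k$ for $k\ge2$. In that system $\lambda_0$ is the smallest eigenvalue of $\mathcal G$. It is simple, and its eigenvector has no zero entry. By Lemma 2.2 and its proof, $\theta_0$ is the largest eigenvalue of $-\mathrm i\mathcal S'$ and has the same two properties.

Identify $z\in\mathbb C^5$ with $(\xi_1,\dots,\xi_{10})\in\mathbb R^{10}$. Let $Z$ be the real skew-symmetric matrix of the map $z_a\mapsto-\mathrm i\theta_az_a$. List the following pairs $(v,w)$ of real linear forms:

* all pairs $(v,\pm w)$, where $v$ is the real or imaginary part of $p_j^\top z$ and $w$ is the real or imaginary part of $q_j^\top z$, for a relation $j$;
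* the pairs $(\xi_i+\xi_{i'},0)$ for $i\le i'$;
* further pairs $(v,0)$, chosen as for (2.1), so that the matrix $V$ with rows $v$ satisfies $V^\top V=\kappa'I$.

Let $W$ be the matrix with rows $w$. The number of rows is an absolute constant, and the signs $\pm$ give $V^\top W=0$. Put

$$M_1=I-\frac1{\kappa'}VV^\top+\frac1{\kappa'}\big(VZV^\top+WV^\top-VW^\top\big),\qquad\mathcal M=M_1\oplus\mathcal S'.$$

The symmetric part of $M_1$ is the orthogonal projector onto $\ker V^\top$, and $M_1V=VZ+W$.

Suppose that $x\ne0$ and $x_i(\mathcal Mx)_i\le0$ for all $i$. Since $x^\top\mathcal Mx\ge0$, all these products vanish and $x=(V\otimes I)z$ for some $z=(z_0,\dots,z_4)\neq0$. Put $f_a=(\mathcal S'-\mathrm i\theta_aI)z_a$. The vanishing of the products means that, at every index of $\mathcal S'$,

$$v(z)\,\big(v(f)+w(z)\big)=0\quad\text{for all listed pairs }(v,w). \tag{4.7}$$

The first group of pairs shows that $z$ satisfies (4.3). In particular, $z_0\ne0$. The second group gives $zf^\top+fz^\top=0$ in real coordinates, so $z$ or $f$ vanishes at each index.

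Hence $z_0^*f_0=0$, which says that $z_0$ maximizes the Rayleigh quotient of $-\mathrm i\mathcal S'$. So $z_0$ has no zero entry, and consequently $f=0$. By Lemma 2.2(a), $z=(1;-\mathrm i)^{\otimes(d-1)}\otimes g$ for a nonzero assignment $g$ with zero residual. This is impossible for a $2^{-8}$-infeasible system, so in that case $\mathcal M$ is a P-matrix.

If the system is feasible, the same formula gives a nonzero $z$ with $f=0$ that satisfies (4.7). Then $\mathcal M$ is not a P-matrix. $\square$

## 5. Conclusions and future works

For an unbounded number of positive definite factors, unique solvability of (1.1) is coNEXP-complete. Inexpensive sufficient conditions such as those of [16] can be refined, but no refinement verifiable in polynomial time is exact for all $d$. This remains true for nearly symmetric factors, although the symmetric case is settled by a one-line formula.

Several questions remain open. The constant in Theorem 4.2 is very small and was not optimized, and we do not know whether $r(\mathcal A)$ is hard to approximate within every constant factor. The smallest order of the factors for which coNEXP-hardness holds is also unknown. Finally, our factors do not come from discretized differential operators, so exact and inexpensive criteria may still exist for such special families.
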